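# Quasi-random mutations without equal growth exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teytaud, Jebalia and Auger proved that an evolution strategy with quasi-random mutations converges globally and linearly when the fitness lies, near the optima, between two multiples of the same power of the distance to them. We remove this hypothesis. For one deterministic, parameter-free, comparison-based algorithm we prove:

- linear convergence with no pointwise lower bound on the fitness;
- an error of at most $\exp(-cn^{1/(\kappa+1)})$ after $n$ evaluations whenever, near one optimum, the fitness is comparable to a real-analytic function written in unknown bi-Lipschitz coordinates. Here $\kappa\le d-1$ is the number of directions on which the leading Taylor term does not depend.

For isolated minima of the second kind we also prove a converse. If $\kappa\ge1$, no randomized algorithm beats $\exp(-C\sqrt n)$, even with exact fitness values. Linear convergence is therefore possible exactly when $\kappa=0$.

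## 1 Introduction

Evolution strategies (ES) minimize a function $f$ on $\mathbb R^d$ by mutating points and selecting among the offspring according to their ranks. Teytaud, Jebalia and Auger [1] combined low-dispersion mutations in a ball with random restarts. They proved almost sure global linear convergence when

$$\alpha'\operatorname{dist}(x,\mathrm{opt})^\beta\le f(x)-f^*\le\alpha\operatorname{dist}(x,\mathrm{opt})^\beta\tag{1}$$

holds on a sublevel set which is a neighbourhood of the set $\mathrm{opt}$ of minimizers. They identified the common exponent $\beta$ as their strongest assumption. It excludes valleys that become narrower, relative to their length, as they approach the optimum.

We keep their quasi-random mutations and change the selection. An offspring is judged by the *worst* of its neighbours. This separates a point where valleys meet from a point lying deep in one of them. When this information is not enough, such descents are nested.

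Later analyses of ES give linear convergence on positively homogeneous or smooth strongly convex functions [2], near nondegenerate minima [3], and on smooth Polyak–Łojasiewicz functions [4]. For global optimization without smoothness, the closest results come from optimistic optimization [5, 6]. Without knowledge of the constants, SequOOL [6] guarantees $\exp(-cn/\log n)$ when the near-optimality dimension is zero, and a polynomial rate when it is positive. Unequal exponents typically make this dimension positive (Section 4). Unknown changes of variables have been studied for convex functions [7]. Our analytic models need not be convex, and $f$ itself may be discontinuous, with local minima accumulating at the optimum.

Several ingredients are borrowed. Worst-neighbour fitness is standard in robust optimization [8], nested ES have been used on ridges [9], and our time sharing is Levin's [10]. Lemma 2 is a metric version of the induction by maximal contact and coefficient ideals in Hironaka's resolution of singularities (see [11]). Assumption B is a form of bi-Lipschitz contact equivalence [12]. The lower bound hides one search behind another, as does the $\log^2$ bound for Tarski fixed points [13].

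Section 2 defines the algorithm, Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

## 2 Definitions and properties

### 2.1 General definitions

Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ attain its minimum $f^*\in\mathbb R$. We set $f=+\infty$ outside the search domain. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for closed balls. The notation $u\lesssim v$ means $u\le Cv$ for a constant $C$, and $u\asymp v$ means $u\lesssim v\lesssim u$.

For each integer $p\ge1$, fix a finite ordered set $B_p\subset B(0,1)$ that contains $0$ and has dispersion at most $1/p$: every point of $B(0,1)$ is within $1/p$ of $B_p$.

Let $P\not\equiv0$ be real-analytic near $0$, with $P(0)=0$. Its *initial form* $P_0$ is the nonzero homogeneous term of lowest degree in its Taylor series. Its *corank* is

$$\kappa(P)=\dim\{v\in\mathbb R^d:\partial_vP_0\equiv0\}\le d-1.$$

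When $P_0$ is quadratic, this is the corank of the Hessian.

### 2.2 Exploitation operator: nested descent

A *setting* consists of positive integers $m,\ell,p_1,q_1,\dots,p_m,q_m$ and a starting point $x_0\in\mathbb Q^d$. Given a setting and an integer $K\ge\ell m$, define for $0\le j\le m$ the step-sizes

$$\Sigma_j=\{2^{-k}:\ell j\le k\le\ell^{m-j}K\},\qquad\tau_j=\min\Sigma_j.$$

Each level $j$ has a *descent* $\pi_j:\mathbb R^d\to\mathbb R^d$ and a *ranking* $\prec_j$. At level $0$, put $\pi_0(x)=x$, and let $x\prec_0y$ mean $f(x)<f(y)$. Level $j\ge1$ is defined as follows.

**Probes.** The probes of $x$ at radius $r$ are
$$\mathcal N_j(x,r)=\{\pi_{j-1}(\pi_{j-1}(x)+rb):b\in B_{p_j}\}.$$

**Duel.** We say that $x$ *beats* $y$ at step-size $\sigma$ if at least one of the following holds:

- $|\pi_{j-1}(y)-y|>p_j\sigma$;
- some $y'\in\mathcal N_j(y,\sigma)$ satisfies $x'\prec_{j-1}y'$ for all $x'\in\mathcal N_j(x,\sigma)\cup\mathcal N_j(x,p_j\sigma)$.

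**Ranking.** We write $x\prec_jy$ if $x$ beats $y$ at some $\sigma\in\Sigma_j$, and $y$ beats $x$ at no $\sigma'\in\Sigma_j$ with $\sigma'\ge\sigma$.

**Descent.** To compute $\pi_j(x)$, start with the parent $x$. For each $\sigma\in\Sigma_j$, in decreasing order:

1. Form the population $\text{parent}+q_j\sigma B_{2q_j}$. Call a member *unbeaten* if no member beats it at step-size $\sigma$.
2. Keep the parent if it is unbeaten or if no member is unbeaten. Otherwise replace it by the first unbeaten member.

The last parent is $\pi_j(x)$.

Three properties follow from these definitions.

- The relations $x\prec_jy$ and $y\prec_jx$ exclude each other.
- Every point within $q_j\sigma$ of the parent is within $\sigma/2$ of a member.
- For a fixed setting, a call to $\pi_j$ or $\prec_j$ makes $O(K)$ calls to level $j-1$. It therefore costs $O(K^j)$ evaluations.

### 2.3 Algorithm

1. Fix an enumeration of all settings.
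2. Process $i$ uses the $i$-th setting. It computes and evaluates $\pi_m(x_0)$ successively for $K=\ell m,\,2\ell m,\,4\ell m,\dots$
3. Evaluation number $n$ is given to process $i$ when $n/2^{i-1}$ is an odd integer.

Let $\hat x_n$ be the best of the first $n$ evaluated points. The algorithm accesses $f$ only through comparisons.

## 3 Results

### 3.1 Assumptions

Each assumption concerns a neighbourhood in $\mathbb R^d$ of a single global minimizer $x^*$.

**Assumption A.** *There are a closed set $Z\ni x^*$ and constants $\alpha,\alpha',\beta,\nu,\delta>0$ such that, for $x$ near $x^*$:*

1. *$f(x)-f^*\le\alpha\operatorname{dist}(x,Z)^\beta$;*
2. *for $0<r\le\operatorname{dist}(x,Z)$, the ball $B(x,r)$ contains a ball of radius $\delta r$ on which*
$$f-f^*\ge\alpha'r^\beta\big(\operatorname{dist}(x,Z)/r\big)^\nu.$$

**Assumption B.** *There are a real-analytic $P\not\equiv0$ with $P(0)=0$, a bi-Lipschitz homeomorphism $\phi$ between neighbourhoods of $x^*$ and of $0=\phi(x^*)$, and constants $\alpha,\alpha',\beta>0$ such that, for $x$ near $x^*$,*
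$$\alpha'|P(\phi(x))|^\beta\le f(x)-f^*\le\alpha|P(\phi(x))|^\beta.$$

**Comments.** Condition (1) implies Assumption A. Take for $Z$ the closure of $\mathrm{opt}$, put $\nu=\beta$, use the ball $B(x,r/2)$, and replace $\alpha'$ by $2^{-\beta}\alpha'$. Outside the small balls, Assumption A allows $f$ to be arbitrarily close to $f^*$.

Assumption B places no nondegeneracy condition on $P$, and its zero need not be isolated. Both assumptions are preserved by bi-Lipschitz changes of variables, and by multiplying $f-f^*$ by any function bounded between two positive constants.

### 3.2 Preliminary results

**Lemma 1 (Linear descent).** *Under Assumption A, there is a setting with $m=1$ for which $f(\pi_1(x_0))-f^*\lesssim2^{-\beta K}$ for all $K\ge\ell$.*

PROOF: Choose $p=p_1\ge1/\delta$, then $q=q_1\ge2$ with $\alpha'(q/2)^\nu>\alpha(2p)^\beta$. Take $|x_0-x^*|\le2^{-\ell}$. All evaluated points lie within $(1+2q+p)2^{-\ell}$ of $x^*$, so Assumption A applies when $\ell$ is large.

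Put $W(x,r)=\max_{b\in B_p}f(x+rb)-f^*$. At level 1, $x$ beats $y$ exactly when
$$\max\{W(x,\sigma),W(x,p\sigma)\}<W(y,\sigma).$$
A member minimizing $W(\cdot,\sigma)$ is unbeaten, so the next parent is always unbeaten.

Suppose the parent is within $q\sigma$ of $Z$, as it is initially. Some member $x$ is then within $\sigma$ of $Z$, and the left side above is at most $\alpha(2p\sigma)^\beta$. Let $y$ be a member with $\operatorname{dist}(y,Z)\ge q\sigma/2$. The set $y+\sigma B_p$ meets the ball given by A.2, so $W(y,\sigma)\ge\alpha'\sigma^\beta(q/2)^\nu$ and $x$ beats $y$. Hence the next parent is within $q\sigma/2$ of $Z$.

By induction, $\operatorname{dist}(\pi_1(x_0),Z)\le q2^{-K}$, and A.1 concludes. □

**Lemma 2 (Tower of valleys).** *Under Assumption B, put $\rho_0=(f-f^*)^{1/\beta}$. There exist:*

- *an integer $1\le m\le\kappa(P)+1$ and closed sets $\mathbb R^d=Z_0\supset Z_1\supset\dots\supset Z_m\ni x^*$;*
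- *nonnegative 1-Lipschitz functions $\rho_1,\dots,\rho_m$, defined near $x^*$ and vanishing at $x^*$, with $\rho_m=0$ on $Z_m$;*
- *constants $\gamma_j,\nu_j>0$ and $0<c\le1$,*

*such that the following hold for $1\le j\le m$, points near $x^*$, and small $r>0$.*

**P1.** *$\operatorname{dist}(x,Z_j)\lesssim\rho_j(x)$. If $j\ge2$, then $\gamma_j\ge1$ and $\rho_{j-1}\lesssim\rho_j$.*

**P2.** *$\rho_{j-1}\lesssim\rho_j^{\gamma_j}$ on $Z_{j-1}$.*

**P3.** *For each $z\in Z_{j-1}$ there is $z'\in Z_{j-1}\cap B(z,r)$ such that*
$$\rho_{j-1}\gtrsim r^{\gamma_j}\big(1+\rho_j(z)/r\big)^{\nu_j}\quad\text{on }Z_{j-1}\cap B(z',cr).$$

**P4.** *For every $L$ there are $L'$ and a neighbourhood of $x^*$ in which $z\in Z_j$ and $|y-z|\le L\rho_j(z)$ imply $\rho_j(z)\le L'\rho_j(y)$.*

**Interpretation.** At scales larger than $\rho_j(x)$, the first $j$ levels of the landscape around $x$ grow as they do around $x^*$. By P2 and P3, this can be detected from the worst nearby value of $\rho_{j-1}$ on the valley $Z_{j-1}$. By P4, the floor of a valley has no steep drops.

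PROOF: The statement is invariant under bi-Lipschitz maps, after dividing each $\rho_j$, $j\ge1$, by a constant. So we take $\phi$ to be the identity and $x^*=0$. We work with germs at $0$, and at the end intersect the $Z_j$, $j\ge1$, with a small closed ball.

Suppose that $Z_{j-1}$ is an analytic submanifold on which
$$\rho_{j-1}\asymp\max_i|F_i|^{1/s},$$
for finitely many analytic functions $F_i$ that vanish at $0$ and are not all identically zero. For $j=1$, take $F_1=P$ and $s=1$. We compute in an analytic chart of $Z_{j-1}$, which is bi-Lipschitz.

1. **Construction.** Let $a\ge1$ be the smallest order of vanishing of the $F_i$ at $0$. Put $\gamma_j=a/s$, $\nu_j=1/s$, and
$$g(u)=\max_{i,\ |\mu|<a}|\partial^\mu F_i(u)|^{1/(a-|\mu|)}.$$
The differentials at $0$ of the functions $\partial^\mu F_i$ with $|\mu|=a-1$ are not all zero. Let $T$ be their common kernel. Choose a maximal subfamily with independent differentials, and let $Z_j$ be its zero set. By the implicit function theorem, $Z_j$ is an analytic submanifold of smaller dimension with tangent space $T$ at $0$, and $\operatorname{dist}(u,Z_j)\lesssim g(u)$.

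2. **Variation of $g$.** With $b=a-|\mu|\ge1$, Taylor's formula gives
$$|\partial^\mu F_i(u+h)|\lesssim\sum_{l<b}g(u)^{b-l}|h|^l+\sup_{w\in[u,u+h]}\big|D^b\partial^\mu F_i(w)[h,\dots,h]\big|.$$
The last term is $O(|h|^b)$, so
$$g(u+h)\lesssim g(u)+|h|.\tag{2}$$
If $u$ and $u+h$ tend to $0$ within $Z_j$, the distance from $h/|h|$ to $T$ tends to $0$. The form $D^aF_i(0)$ vanishes whenever one of its arguments lies in $T$, so the last term is then $o(|h|^b)$. Applying Young's inequality to the sum, we find for each $\varepsilon>0$ a constant $C_\varepsilon$ and a neighbourhood of $0$ in which
$$g(z)\le C_\varepsilon g(z'')+\varepsilon|z-z''|\qquad(z,z''\in Z_j).\tag{3}$$

3. **Extension.** Define $\rho_j(x)=\inf_z\{g(z)+|x-z|\}$, where $z$ ranges over a small neighbourhood of $0$ in $Z_{j-1}$. This function is 1-Lipschitz, and (2) gives $g\lesssim\rho_j\le g$ on $Z_{j-1}$. The first part of P1 follows from point 1, and P2 follows from $|F_i|\le g^a$.

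4. **P3.** Let $R=\max_{i,\,|\mu|\le a}|\partial^\mu F_i(u)|\,r^{|\mu|}$. Some derivative of order $a$ is bounded away from zero near $0$, so $R\gtrsim r^a$. If $g(u)\ge r$, the definition of $g$ also gives $R\ge r^{a-1}g(u)$. Hence $R\gtrsim r^a(1+g(u)/r)$.

   Take an index $i$ attaining $R$. On the unit ball, $v\mapsto F_i(u+rv)/R$ is within $O(r)$ of a polynomial of degree at most $a$ whose largest derivative at $0$, order zero included, has modulus 1. These polynomials form a compact set not containing zero. So there is a uniform $c'>0$ such that each has modulus at least $c'$ on some ball of radius $c'$ inside the unit ball. For small $r$, this gives P3.

5. **End of P1.** Let $j\ge2$. Since $\rho_{j-1}(z')\le|z'|$, property P3 at $z=0$ gives $r\gtrsim r^{\gamma_j}$, so $\gamma_j\ge1$. By P2, for $z\in Z_{j-1}$,
$$\rho_{j-1}(x)\le\rho_{j-1}(z)+|x-z|\lesssim g(z)+|x-z|.$$
Now take the infimum over $z$.

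6. **P4.** Let $z''\in Z_j$ be nearest to $y$. By P1, $g(z'')\lesssim\rho_j(z'')\lesssim\rho_j(y)$. Also $|z-z''|\le2|y-z|\le2L\rho_j(z)$. Apply (3) with $\varepsilon=1/(4L)$.

7. **Iteration.** On $Z_j$ we have $\rho_j\asymp\max|F'|^{1/a!}$, where $F'$ ranges over the restrictions of the analytic functions $(\partial^\mu F_i)^{a!/(a-|\mu|)}$, $|\mu|<a$. These vanish at $0$. If they all vanish identically, stop with $m=j$; otherwise continue. Since $\dim Z_1=\kappa(P)$ and the dimensions strictly decrease, $m\le\kappa(P)+1$. □

**Lemma 3 (Nested descent).** *Under Assumption B, take $m,Z_j,\rho_j$ from Lemma 2. There are integers $p_j,q_j$ and constants $L_j$ such that the following hold for all large $\ell$, all $K\ge\ell m$, all $1\le j\le m$, and all $x,y\in B(x^*,2^{-\ell j})$.*

**(R$_j$)** *If $\rho_j(y)\ge L_j(\rho_j(x)+\tau_j)$, then $x\prec_jy$.*

**(D$_j$)** *We have $|\pi_j(x)-x|\le L_j\rho_j(x)$, and some $z\in Z_j$ satisfies*
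$$|z-x|\le L_j\rho_j(x),\qquad|\pi_j(x)-z|\le L_j(\rho_j(z)+\tau_j).$$

**Interpretation.** Level $j$ compares values of the hidden function $\rho_j$ up to a constant factor. It also carries a point to the floor of $Z_j$ without moving it much further than necessary.

PROOF: We use induction on $j$, noting that (R$_0$) holds with $L_0=1$. Write $\rho,Z,\pi,\prec,\tau,L$ for the objects of level $j-1$, and $p,q,\gamma,\nu$ for $p_j,q_j,\gamma_j,\nu_j$. Implicit constants may depend on $f$ and on the constants chosen at lower levels, but not on $p,q,\ell,K$. We choose $p$, then $q$, and finally a lower bound for $\ell$.

All populations lie in $U=B(x^*,(1+2q)2^{-\ell j})$, and all probe radii satisfy $\tau_j\le r\le p2^{-\ell j}$. Since $|\pi(w)-w|\le L|w-x^*|$, every point used below is within $C(p,q)2^{-\ell j}$ of $x^*$. For large $\ell$, Lemma 2 and the induction hypothesis therefore apply to these points, $r$ is small, and $\tau=\tau_j^\ell\le r^{\gamma+1}$.

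**Step 1: the worst probe.** For $x\in U$, put $\bar x=\pi(x)$ and $M(x,r)=\max_{\mathcal N_j(x,r)}\rho$. We claim that, for large $p$,

$$\rho_j(x)\le r\quad\Longrightarrow\quad|\bar x-x|\lesssim r\ \text{ and }\ M(x,r)\lesssim r^\gamma,\tag{4}$$

and that in all cases

$$M(x,r)\gtrsim\Theta:=r^\gamma\big(1+\rho_j(\bar x)/r\big)^\nu.\tag{5}$$

For $j=1$ the probes are $x+rB_p$, so (4) follows from P2, and (5) follows from P3 once $p\ge1/c$. Let $j\ge2$, so that $\rho$ is 1-Lipschitz.

*Proof of (4).* By P1, $\rho(x)\lesssim r$, so $|\bar x-x|\lesssim r$. Each $w\in\bar x+rB_p$ thus has $\rho(w)\lesssim r$. The point $z\in Z$ that (D$_{j-1}$) attaches to $w$ satisfies $|z-x|\lesssim r$. Hence $\rho_j(z)\lesssim r$, and P2 gives $\rho(z)\lesssim r^\gamma$. Finally,
$$\rho(\pi(w))\le\rho(z)+L(\rho(z)+\tau)\lesssim r^\gamma.$$

*Proof of (5) when $\operatorname{dist}(\bar x,Z)\le r/2$.* Apply P3 with radius $r/2$ at a point of $Z$ nearest to $\bar x$. It gives $z'\in Z\cap B(\bar x,r)$ with $\rho\gtrsim\Theta$ on $Z\cap B(z',cr/2)$. Choose $w\in\bar x+rB_p$ within $r/p$ of $z'$. The probe $y=\pi(w)$ satisfies
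$$|y-z'|\le L\rho(z')+(L+1)r/p.$$
Take $p\ge8(L+1)/c$. There are two cases.

- If $|y-z'|\le cr/4$, a point $z''\in Z$ nearest to $y$ lies in $B(z',cr/2)$. By P1, $\Theta\lesssim\rho(z'')\le\rho(y)+\operatorname{dist}(y,Z)\lesssim\rho(y)$.
- Otherwise $|y-z'|\le2L\rho(z')$, and P4 gives $\rho(y)\gtrsim\rho(z')\gtrsim\Theta$.

*Proof of (5) when $\operatorname{dist}(\bar x,Z)>r/2$.* The point $z$ that (D$_{j-1}$) attaches to $x$ satisfies $r/2<|\bar x-z|\le L(\rho(z)+\tau)$. As $\tau\le r^2$ and $r$ is small,
$$r\lesssim|\bar x-z|\lesssim\rho(z).$$
Thus $\rho(\bar x)\lesssim\rho(z)$, and the probe $y=\pi(\bar x)$ satisfies $|y-z|\lesssim\rho(z)$. By P4, $\rho(y)\gtrsim\rho(z)$. By P3 and the Lipschitz property,
$$\rho(z)\gtrsim\rho(z)+r\gtrsim r^\gamma(1+\rho_j(z)/r)^\nu.$$
By P1, $\rho_j(\bar x)\le\rho_j(z)+|\bar x-z|\lesssim\rho_j(z)$. Together these give $\rho(y)\gtrsim\Theta$.

**Step 2: duels.** We can fix $p$, and then $\Lambda\ge1$, so that for $x,y\in U$ and $\sigma\in\Sigma_j$:

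(a) if $\rho_j(y)\le\sigma$, then $x$ does not beat $y$;

(b) if $\rho_j(x)\le\sigma$ and $\rho_j(y)\ge\Lambda\sigma$, then $x$ beats $y$.

For (a), estimate (4) gives $|\bar y-y|\le p\sigma$ when $p$ is large. It also gives $\rho(y')+\tau\lesssim\sigma^\gamma$ for all $y'\in\mathcal N_j(y,\sigma)$. By (5), some $x'\in\mathcal N_j(x,p\sigma)$ has $\rho(x')\gtrsim(p\sigma)^\gamma$. For large $p$, (R$_{j-1}$) gives $y'\prec x'$ for every such $y'$, which excludes $x'\prec y'$.

For (b), we may assume $|\bar y-y|\le p\sigma$, so that $\rho_j(\bar y)\ge(\Lambda-p)\sigma$. By (5), some $y'\in\mathcal N_j(y,\sigma)$ has $\rho(y')\gtrsim\sigma^\gamma(\Lambda-p)^\nu$. By (4), every probe $x'$ of $x$ at radius $\sigma$ or $p\sigma$ has $\rho(x')+\tau\lesssim(p\sigma)^\gamma$. For large $\Lambda$, (R$_{j-1}$) gives $x'\prec y'$.

Now fix an integer $q\ge2C_1\Lambda$, where $C_1\ge1$ satisfies $\operatorname{dist}(\cdot,Z_j)\le C_1\rho_j$, and put $L_j=6q$. In the remaining steps $x\in B(x^*,2^{-\ell j})$, so $\rho_j(x)\le\max\Sigma_j$.

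**Step 3: ranking.** Let $\sigma$ be the smallest element of $\Sigma_j$ with $\sigma\ge\rho_j(x)$. Then $\sigma\le2\rho_j(x)+\tau_j$. Under the hypothesis of (R$_j$), $x$ beats $y$ at $\sigma$ by (b). By (a), $y$ beats $x$ at no $\sigma'\ge\sigma$. Hence $x\prec_jy$.

**Step 4: descent.** By (a), the parent does not move while $\sigma\ge\rho_j(x)$. Summing the later moves gives $|\pi_j(x)-x|\le2q\rho_j(x)$. If $\rho_j(x)\le\tau_j$, then $\pi_j(x)=x$, and a nearest point $z\in Z_j$ satisfies (D$_j$).

Otherwise let $x_\sigma$ be the parent at the start of step-size $\sigma$, and put $x_{\tau_j/2}=\pi_j(x)$. Let $\sigma$ be the smallest element of $\Sigma_j\cup\{\tau_j/2\}$ with
$$\rho_j(x_\sigma)\le2\Lambda\sigma.$$
The largest step-size below $\rho_j(x)$ satisfies this inequality, so $\sigma$ exists and $\sigma<\rho_j(x)$. Let $z\in Z_j$ be nearest to $x_\sigma$. Then
$$|z-x_\sigma|\le q\sigma,\qquad|z-x|\le3q\rho_j(x),\qquad|\pi_j(x)-z|\le3q\sigma.$$
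If $\sigma=\tau_j/2$ or $\rho_j(z)>\sigma/2$, this proves (D$_j$).

In the remaining case, a member within $\sigma/2$ of $z$ has $\rho_j\le\sigma$. It is unbeaten by (a), so the next parent is unbeaten too. Then (b) gives $\rho_j(x_{\sigma/2})<\Lambda\sigma$, contradicting the minimality of $\sigma$. □

### 3.3 Global convergence

The lemmas provide one good setting. Since this setting receives a fixed share of the evaluations and is never discarded, its rate passes to the whole algorithm.

**Theorem 1.** *The algorithm of Section 2.3 satisfies the following for some $c=c(f)>0$ and all large $n$.*

1. *Under Assumption A, $f(\hat x_n)-f^*\le e^{-cn}$.*
2. *Under Assumption B, $f(\hat x_n)-f^*\le\exp(-cn^{1/m})$, where $m\le\kappa(P)+1\le d$ is given by Lemma 2. In particular, convergence is linear when $\kappa(P)=0$.*

PROOF:

**Step 1: a good setting exists.** We need a setting for which $f(\pi_m(x_0))-f^*\lesssim2^{-bK}$ with $b>0$. Under Assumption A, this is Lemma 1.

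Under Assumption B, take the parameters of Lemma 3 and a rational $x_0\in B(x^*,2^{-\ell m})$. Since $\rho_m=0$ on $Z_m$, property (D$_m$) gives $\rho_m(\pi_m(x_0))\le L_m2^{-K}$. By P2 and P1,
$$f-f^*\lesssim\rho_1^{\beta\gamma_1}\lesssim\rho_m^{\beta\gamma_1}$$
near $x^*$, so $b=\beta\gamma_1$ works.

**Step 2: counting evaluations.** Let $i$ be the index of this setting. Process $i$ receives at least $\lfloor n/2^i\rfloor$ of the first $n$ evaluations. Its runs up to $K$ cost $O(K^m)$ in total. For large $n$ it has therefore completed a run with $K\gtrsim n^{1/m}$ and evaluated its output. □

### 3.4 When order one is impossible

When $\kappa(P)\ge1$, the initial form carries no information in some direction. We hide a sequence of random signs along that direction. The proof rests on two facts:

- reading the $k$-th sign requires going down a rough valley for about $k$ steps;
- a fixed fraction of the signs force the algorithm to do this again at a new place.

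**Theorem 2.** *Let $P$ be real-analytic with an isolated zero at $0$ and $\kappa(P)\ge1$. There are a constant $C$ and a random function $f:\mathbb R^d\to[0,\infty)$ with the following properties.*

*Every realization satisfies Assumption B with this $P$, with $f^*=0$, $\beta=1$, $\alpha'=1/2$, $\alpha=2$, and with $\phi$ and $\phi^{-1}$ both 4-Lipschitz. For every randomized algorithm with access to exact values, the queries $x_1,x_2,\dots$ almost surely satisfy*
$$\min_{j\le n}f(x_j)\ge e^{-C\sqrt n}\quad\text{for all large }n.$$

We use Łojasiewicz's inequality [14]: if $F$ is real-analytic on an open set and has a zero, then on each compact subset $|F|\ge c\operatorname{dist}(\cdot,F^{-1}(0))^N$ for some $c,N>0$.

PROOF:

**Step 1: constants.** After a rotation, write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$, with $P_0$ depending only on $y$. Let $e=(0,1)$, $a=\deg P_0$, and $Z=\{y:P_0(y)=0\}$. Let $G=|P|$ on a small ball around $0$, and $G=1$ elsewhere. Łojasiewicz's inequality and homogeneity give $c>0$ and $N\ge a$ with
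$$G(u)\ge c\min(1,|u|)^N,\qquad|P_0(y)|\ge c|y|^{a-N}\operatorname{dist}(y,Z)^N\quad(y\ne0).\tag{6}$$

Choose $0<\eta\le1/32$ such that, for every nonzero polynomial $Q$ of degree at most $a$ on $\mathbb R^{d-1}$, the points within $8\eta$ of $Q^{-1}(0)$ fill at most a fraction $2^{-d}$ of the unit ball. This is possible by compactness. Indeed, after normalizing $Q$, such points satisfy $|Q|\lesssim\eta$, and any limit of normalized polynomials has a zero set of measure zero.

Put $\theta=1/(16N)$ and $r_k=\eta^k$. All indices below start at a large integer $k_0$. Let $\chi$ equal $1$ on $[0,1/2]$, equal $0$ on $[1,\infty)$, and be affine in between.

**Step 2: the change of variables.** For each $i$, attach to the nodes of the grid $r_i^{1-\theta}\mathbb Z$ uniform random points of the unit ball of $\mathbb R^{d-1}$. Let $\zeta_i(t)$ be their piecewise affine interpolation. Let $\xi_k$ be uniform signs. All node values and signs are independent. Starting from $v_{k_0}=0$ and $t_{k_0}=0$, put
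$$v_{i+1}(t)=v_i(t)+\tfrac18r_i\zeta_i(t),\qquad t_{k+1}=t_k+\tfrac18r_k\xi_k,\qquad D_i(x)=\operatorname{dist}(y-v_i(t),Z).$$
Define $\Phi(x)=(Y(x),t)$ and $\Psi$ by
$$Y(x)=y-\sum_i\big(v_{i+1}(t)-v_i(t)\big)\,\chi\big(D_i(x)/r_i\big),$$
$$\Psi(u)=u-\sum_k(t_{k+1}-t_k)\,\chi\big(|u-t_ke|/r_k\big)\,e.$$

The cutoffs are nested: $D_{i+1}\le r_{i+1}$ implies $D_i<r_i/2$, and likewise for $|u-t_ke|$. So in each sum, at any point, at most one cutoff is not locally constant.

For large $k_0$, the Lipschitz constants of the $v_{i+1}-v_i$ have sum at most $\sum_ir_i^\theta/4\le1/4$. Each $D_i$ is then $5/4$-Lipschitz. Differentiating partial sums almost everywhere shows that $\Phi-\mathrm{id}$ has Lipschitz constant at most $\frac14+\frac18\cdot2\cdot\frac54=\frac9{16}$, and $\Psi-\mathrm{id}$ at most $\frac14$. Hence $\phi=\Psi\circ\Phi$ is a bijection of $\mathbb R^d$, and $\phi$ and $\phi^{-1}$ are 4-Lipschitz.

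Define the *depth* $I(x)=\sup\{i:D_i(x)\le r_i\}$, with $I(x)=k_0-1$ if this set is empty. If $I(x)=i<\infty$, then
$$\operatorname{dist}(Y(x),Z)>r_{i+1}.\tag{7}$$
Indeed, either $Y=y-v_{i+1}(t)$ and the distance is $D_{i+1}$, or $D_i>r_i/2$ and the distance is at least $3r_i/8$.

**Step 3: the fitness.** Let $u=\Phi(x)$. Let $\tilde u$ be given by the formula for $\Psi(u)$, keeping only the terms with $k\le(1-4\theta)I(x)$. Define $f(x)=G(\tilde u)$.

Suppose $\tilde u\ne\phi(x)$, and let $k$ be the first omitted index. Then $|u-t_ke|\le r_k$. So $\tilde u$ and $\phi(x)$ both have norm at most $2r_k$, and they have the same first component $Y$, with $|Y|\le r_k$. At both points, $P=P_0(Y)+O(r_k^{a+1})$. Since $I(x)\le(1+8\theta)k$, estimates (6) and (7) give
$$|P_0(Y)|\ge c\,r_k^{a-N}\big(\eta\,r_k^{1+8\theta}\big)^N=c\,\eta^Nr_k^{a+1/2}.$$
For large $k_0$, it follows that $\frac12G\circ\phi\le f\le2\,G\circ\phi$ everywhere. This is Assumption B.

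**Step 4: what a query reveals.** The value $f(x)$ can be computed by reading the random variables in the following order.

- For increasing $i$, as long as $D_i(x)\le r_i$, read the two node values of $\zeta_i$ bounding the half-open grid interval that contains $t$.
- Then, for increasing $k$, as long as $k\le(1-4\theta)I(x)$ and $|u-t_ke|\le r_k$, read $\xi_k$.

Each query, and each choice of what to read next, is determined by the algorithm's seed and the variables already read. Conditionally on these, the unread variables keep their original joint law.

Call a reading of two node values *fresh* if neither was read before. At a fresh reading, one interpolation weight is at least $1/2$. So $\zeta_i(t)$ has conditional density at most $2^{d-1}$ times the uniform density on the unit ball. The query continues to index $i+1$ only if $\zeta_i(t)$ is within $8\eta$ of the zero set of
$$\zeta\mapsto P_0\big(y-v_i(t)-r_i\zeta/8\big).$$
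By the choice of $\eta$, each fresh reading therefore ends the first phase of its query with conditional probability at least $1/2$. In particular, every query almost surely has finite depth. By the strong law for bounded martingale differences, almost surely,

$$\text{for large }n,\text{ the first }n\text{ queries make at most }3n\text{ fresh readings.}\tag{8}$$

The signs are first read in increasing order. Let $s_k$ be the $t$-coordinate of the first query that reads $\xi_k$. Call $k$ a *miss* if $s_k\ge t_k$ and $\xi_k=-1$, or if $s_k<t_k$ and $\xi_k=1$. The miss indicators are independent fair coins; if only finitely many signs are ever read, we complete the sequence with independent coins. By the strong law, almost surely,

$$\text{for large }M,\text{ the interval }[M,(1+\theta)M]\text{ contains at least }\theta M/3\text{ misses.}\tag{9}$$

If $k$ is a miss and $\xi_{k'}$ is read for some $k'>k$, then $|s_k-t_{k+1}|\ge r_k/8$ and $|s_{k'}-t_{k+1}|\le r_{k+1}$. Thus
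$$|s_k-s_{k'}|\ge r_{k+1}.\tag{10}$$

**Step 5: counting.** Let $n$ be large and put $M=\lceil4\sqrt n/\theta\rceil$. Suppose that one of the first $n$ queries satisfies $f(x)\le\frac c2r_{2M}^N$. By (6) and Step 3, $|\phi(x)|\le r_{2M}$. Since $0\in Z$, (7) gives $I(x)\ge2M$.

Let $t^*=\lim t_k$. We have $|t^*-t_k|\le r_k/7$ and $\Psi(t^*e)=0$, so $|\Phi(x)-t^*e|\le\frac43r_{2M}$. This query therefore reads every $\xi_k$ with $k\le(1+\theta)M$.

By (9) and (10), at least $\theta M/3$ of the first $n$ queries have $t$-coordinates pairwise at distance at least $\eta^{(1+\theta)M+1}$, and each of them reads a sign of index at least $M$. Each thus has depth at least $(1+4\theta)M$.

Fix an integer $i\in[(1+3\theta)M,(1+4\theta)M]$. All these queries read at index $i$, where the grid has mesh
$$r_i^{1-\theta}\le\eta^{(1+3\theta/2)M}.$$
A reading that is not fresh shares a node with the reading of an earlier query. Following such links backwards, each reading at index $i$ lies within $2nr_i^{1-\theta}$, in the $t$-coordinate, of a fresh one made no later. Since $n\le M^2$, for large $n$ we have
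$$4nr_i^{1-\theta}<\eta^{(1+\theta)M+1}.$$
The separated queries therefore lead to distinct fresh readings at index $i$.

Summing over $i$ gives at least $(\theta M/3)(\theta M-1)>3n$ fresh readings, contradicting (8). Hence
$$\min_{j\le n}f(x_j)>\tfrac c2\,\eta^{2MN}\ge e^{-C\sqrt n}$$
for all large $n$. □

By Fubini's theorem, for each algorithm there is a fixed realization of $f$ on which this bound holds almost surely. Together with Theorem 1, this gives the following.

**Corollary.** *Let $P$ have an isolated zero at $0$. Some algorithm converges almost surely linearly on every $f$ satisfying Assumption B with this $P$ if and only if $\kappa(P)=0$. If $\kappa(P)=1$, the optimal power of $n$ in the exponent is $1/2$. These two cases cover every such $P$ in the plane.*

## 4 Examples

In the table, $u=\phi(x)$ for an arbitrary unknown bi-Lipschitz map $\phi$ of the plane, and $f-f^*$ need only be comparable to the model. None of the models with an isolated minimum shown in the last three rows satisfies (1).

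| Model | Hypothesis | Error of the algorithm |
|---|---|---|
| $u_1^2u_2^2+h(u)$, for any $h$ with $0\le h\lesssim\lvert u\rvert^4$ | A | $e^{-cn}$ |
| $u_1^2u_2^2+u_1^6+u_2^{100}$ | B, $\kappa=0$ | $e^{-cn}$ |
| $u_1^2+u_2^4$ | B, $\kappa=1$ | $e^{-c\sqrt n}$, optimal power |
| $(u_1^2-u_2^3)^2+u_2^{20}$ | B, $\kappa=1$ | $e^{-c\sqrt n}$, optimal power |

For the first row, apply Lemma 2 to $u_1^2u_2^2$. Properties P2 and P3 give Assumption A with $Z=\{x^*\}$, $\beta=4$ and $\nu=1$, and adding $h$ preserves both inequalities. With $h=e^{-1/|u|}$, the minimum is isolated and no power of the distance bounds $f-f^*$ from below. Convergence is nevertheless linear.

In the second row, the best upper and lower growth exponents are $4$ and $100$. Take $\phi=\mathrm{id}$ and a partition into squares of side $r$. The fitness varies by order $r^4$ on the optimal square, while about $r^{-0.96}$ squares along the $u_2$-axis contain a value at most $r^4$. The near-optimality dimension is therefore positive, and the bound of [6] is only polynomial in $n$.

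## 5 Discussion and conclusions

The conclusion of [1] holds deterministically under a strictly weaker assumption, imposed near a single optimum. All rates here count fitness evaluations, so no separate bound on the number of offspring is needed. Since only comparisons are used, the iterates are unchanged when $f$ is composed with a strictly increasing function.

For analytic models with an isolated zero, the gap between the two growth exponents does not decide whether linear convergence is possible. The model with exponents $4$ and $100$ allows it, while the model with exponents $2$ and $4$ does not. The deciding property is whether the initial form depends on every direction.

The results have three limits. Theorem 2 uses the unknown rough coordinates and the bounded distortion of values, so it makes no claim about fitness functions that are themselves analytic. When the tower of Lemma 2 has height at least three, our upper and lower bounds do not match. Finally, the enumeration of settings gives very poor constants and unbounded memory, and we have run no experiments. Adapting the settings online, as [1] does for the number of offspring, is a natural next step.
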